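# The Exact Risk of Nonparametric Regression with Censored Data, and the Optimality of Doubly Robust Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider random design regression with a response that is coarsened at random, when the full data distribution and the censoring mechanism are known only up to given errors. Rubin and van der Laan (2005) proposed replacing each response by a doubly robust imputation. We show that this reduction loses nothing, not even a constant factor. Locally, the censored problem has asymptotically the same attainable risk functions as a Gaussian white noise problem. The noise variance is that of the imputed response, and the signal is shifted by an unknown function no larger than the doubly robust remainder. The result holds for every class of regression functions and every bounded target under squared Hilbert norm loss, whatever the size of the remainder relative to the noise. It covers missing, counterfactual and right censored responses. When the remainder is negligible, it also covers current status data and every data structure whose complete case probability is bounded away from zero. The main tool is a finite sample inequality. Every bounded white noise estimator can be rewritten as a function of a Poisson sample of imputed responses, with the same mean and no larger variance, under nothing more than a second moment bound.

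## 1 Introduction

Much of what is known precisely about nonparametric regression was first worked out in the Gaussian white noise model, where one can ask for the best possible risk and not only for its rate of decay. Regression problems in biostatistics look quite different. The response may be missing, counterfactual, right censored, or seen only through a current status indicator. The likelihood then involves two infinite-dimensional parameters, the full data distribution $F$ and the censoring mechanism $G$.

Rubin and van der Laan (2005) proposed a single treatment for all of these problems. One fits $F$ and $G$, computes the *double robust mapping* of each observation, and regresses the result on the covariates. For five families of estimators they bounded the risk by a full data term plus an imputation remainder. They argued informally that a nonparametric procedure should care about little besides the conditional mean of its input, and they connected their mapping to efficient estimation of the unconditional mean. This leaves the central questions open. Does imputation discard information? What is the efficiency bound for a regression function, and how exactly do errors in the two fits change it?

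We answer these questions together. Let $\alpha$ and $\beta$ bound the errors in the fits of $F$ and $G$, and let $\mu$ be the covariate distribution. We show that estimating the regression function $m$ is locally as hard as estimating it from

$$dV=(m+b)\,d\mu+n^{-1/2}\sigma\,d\mathbb W,\qquad |b(z)|\le \alpha\beta\,\kappa(z). \tag{1}$$

Here $\mathbb W$ is white noise, $\sigma^2$ is the conditional variance of the imputed response, $b$ is unknown, and $\kappa$ is the norm of the bilinear form that gives the doubly robust remainder. The result has the following features.

- It is exact to first order. Estimators that see only the imputed responses do as well as estimators that see all of the censored data, including the constant.
- It holds whether the remainder is smaller than, comparable to, or larger than the noise.
- It requires no smoothness, entropy or convexity condition on the class of regression functions.
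- It compares entire risk functions, for any bounded target with values in a Hilbert space. It therefore applies to integrated and pointwise error, derivatives, nonlinear functionals, and adaptive estimation.

Earlier work gives rates, or treats special classes. Kennedy (2023), Foster and Syrgkanis (2023) and Sandqvist (2024) obtain oracle bounds with second order remainders. Balakrishnan et al. (2023) introduced the *structure-agnostic* model, in which only the sizes of the nuisance errors are known. They and Jin and Syrgkanis (2025) determine minimax rates in that model for scalar functionals, up to constants. Prasadan and Neykov (2024) and Li and Neykov (2026) determine rates for uncensored regression over star-shaped classes. Exact constants are known in particular cases, such as Sobolev classes with missing responses (Efromovich, 2011) and Besov classes with Gaussian errors (Donoho and Johnstone, 1999).

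The usual general route to exact constants is Le Cam equivalence (Brown and Low, 1996; Grama and Nussbaum, 2002; Reiß, 2008). These results assume a parametric family of response distributions and smoothness above half the dimension, and equivalence can fail without that smoothness (Brown and Zhang, 1998). We avoid both restrictions by matching the means and comparing the variances of estimators, without coupling their distributions.

Section 2 defines the problem and the estimator, and states the main theorem. Section 3 checks its conditions for several data structures. Section 4 develops the lower bound and section 5 the upper bound. The proofs are collected in the appendix.

## 2 Formal Setup, Problem, and Estimator

All sample spaces are standard Borel. The full data is $X\sim F$, and the observed data $O$ has conditional distribution $G(\cdot|X)$. The covariate $Z$ is a function of $X$ and also of $O$. The response $Y$ is a function of $X$ with $|Y|\le1$, and $m_F(z)=E_F[Y|Z=z]$. We observe i.i.d. copies $O_1,\dots,O_n$.

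Fix a reference pair $(F_0,G_0)$ satisfying coarsening at random. It can be thought of as a fit from an independent sample, on which we condition. Write $E_0$, $P_0$, $m_0$ and $\mu$ for the corresponding expectation, law of $O$, regression function and law of $Z$. The norm of $L^2(\mu)$ is $\|\cdot\|$. The score operator, its adjoint and the information operator are

$$lk=E_0[k(X)|O],\qquad l^T\chi=E_0[\chi(O)|X],\qquad I=l^Tl.$$

The double robust mapping is the function $A_0\in L^2(P_0)$ determined by

$$l^TA_0=Y,\qquad A_0\in\overline{\operatorname{range}(l)}. \tag{2}$$

It exists as soon as some square integrable $A$ has $l^TA=Y$. It equals the mapping $lI^{-1}Y$ of Rubin and van der Laan whenever the latter is defined. For square integrable $k(X)$, and bounded $\nu(O)$ with $l^T\nu=0$, conditioning gives

$$E_0[kY|Z]=E_0[A_0\,lk|Z],\qquad E_0[\nu\,lk|Z]=E_0[\nu A_0|Z]=0. \tag{3}$$

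Let $\sigma^2(z)=\operatorname{Var}_0(A_0|Z=z)$. We use two conditions.

**(C1)** The mapping $A_0$ exists, and $1/B\le\sigma^2\le B$ for some $B\geq 1$. For every $\zeta>0$ there is a bounded $k(X)$ with $E_0[(A_0-lk)^2|Z]\le\zeta^2$ a.s.

**(C2)** The law $\mu$ has no atoms. For some $H<\infty$, every bounded $\chi(O)$ can be written as $lk+\nu$, with $l^T\nu=0$ and $\|k\|_\infty\le H\|\chi\|_\infty$.

If $I$ has a bounded inverse on $L^\infty(F_0)$, then the decomposition in (C2) holds with $k=I^{-1}l^T\chi$.

**The model.** Let $\mathcal U$ be a set of functions $\phi(X)$ with $E_0[\phi|Z]=0$, and let $\mathcal V$ be a set of functions $\gamma(O)$ with $l^T\gamma=0$. These are the unit balls in which errors are measured. We require the following of each set, for some $L\ge1$.

- It contains every function of the stated kind that is bounded by $1/L$.
- All of its members are bounded by $L$.
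- It is closed under countable combinations $\sum_jt_j(Z)\phi_j$ with $\sum_j|t_j|\le1$.

Supremum norm balls qualify, as do their intersections with conditional $L^2$ balls. The model $\mathcal M$ consists of the pairs

$$dF=(1+\alpha\phi)\,dF_0,\qquad dG=(1+\beta\gamma)\,dG_0,\qquad \phi\in\mathcal U,\ \gamma\in\mathcal V. \tag{4}$$

Coarsening at random is expressed by $dG/dG_0$ being a function of $O$ alone (Gill et al., 1997). The case $\beta=0$ is that of a known censoring mechanism. Throughout the model $Z\sim\mu$, and (3) gives the familiar remainder formula

$$E_{F,G}[A_0|Z]=m_F(Z)+\alpha\beta\,E_0[\phi\gamma A_0|Z]. \tag{5}$$

The last conditional expectation is at most $\bar\kappa\equiv L^2\sqrt{B+1}$ in absolute value. We define

$$\kappa(Z)=\operatorname*{ess\,sup}\big\{E_0[\phi\gamma A_0|Z]:\ \phi\in\mathcal U,\ \gamma\in\mathcal V,\ E_0[\phi Y|Z]=0\big\}. \tag{6}$$

Let $\mathcal F$ be a class of regression functions. A *target* is a map $\Psi$ from $\mathcal F$ to a real separable Hilbert space $(\mathbb K,|\cdot|)$ whose range has finite diameter $D$. The main example is $\Psi(f)=f\in L^2(\mu)$. The risk function of an estimator $\hat\psi$, and the minimax risk, are

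$$\mathcal R(\hat\psi,f)=\sup_{(F,G)\in\mathcal M:\ m_F=f}E_{F,G}|\hat\psi-\Psi(f)|^2,\qquad \mathcal R_n=\inf_{\hat\psi}\sup_{f\in\mathcal F}\mathcal R(\hat\psi,f). \tag{7}$$

**The Gaussian problem.** Let $t>0$, and let $v(z)$ be bounded above and away from zero. In the experiment $\mathbb G(t,v)$ with signal $x\in L^2(\mu)$, one observes a Gaussian process $V$ with

$$\mathbb E_xV(g)=\int gx\,d\mu,\qquad \operatorname{Cov}(V(g),V(g'))=t^{-1}\int gg'v\,d\mu. \tag{8}$$

Its law is denoted by $\mathbb P_x$. For an estimator $T$ in $\mathbb G(t,\sigma^2)$ and a bounded function $e\ge0$, put

$$R(T,f,e)=\sup_{|b|\le e}\mathbb E_{f-m_0+b}|T-\Psi(f)|^2,\qquad R_t(e)=\inf_T\sup_{f\in\mathcal F}R(T,f,e). \tag{9}$$

This is problem (1), with the known function $m_0$ subtracted from the signal.

**The estimator.** We use three standard facts about the Wiener chaos expansion (Janson, 1997). First, every $T\in L^2(\mathbb P_0;\mathbb K)$ has unique symmetric kernels $\tau_j\in L^2(\mu^j;\mathbb K)$ such that

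$$\mathbb E_xT=\sum_{j\ge0}\int\tau_j(z_1,\dots,z_j)\,x(z_1)\cdots x(z_j)\,d\mu^j\quad\text{for all }x. \tag{10}$$

Second, each $\tau_j$ depends linearly and continuously on $T$. Third, every finite list of such kernels arises from some $T$, and that $T$ has finite moments of all orders.

Given an imputation mapping $A$ and a centering function $\tilde m$, form the residuals $\xi_i=A(O_i)-\tilde m(Z_i)$. Draw an independent $N\sim\text{Poisson}(t)$, and set

$$T^*=\sum_{j=0}^Nt^{-j}\sum_{\substack{i_1,\dots,i_j\le N\\ \text{distinct}}}\tau_j(Z_{i_1},\dots,Z_{i_j})\,\xi_{i_1}\cdots\xi_{i_j}. \tag{11}$$

If $T$ is linear, this is an ordinary linear smoother of the residuals. In general it is a sum of U-statistics. With only $n$ observations, we take $t$ slightly below $n$ and return a fixed value when $N>n$.

**Theorem 2.1.** *Assume (C1), and let $0<\epsilon<1/2$. There is a $\delta>0$, depending only on $\epsilon$, $L$ and the bounds in the conditions used, with the following property. Let $n\ge1$, $0<\alpha\le\delta$ and $0\le\beta\le\delta$. Let $\Psi$ be any target on any class $\mathcal F$ such that*

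$$\sup_{f\in\mathcal F}\|f-m_0\|_\infty\le\delta\alpha. \tag{12}$$

*i) For every estimator $\hat\psi(O_1,\dots,O_n)$ there is an estimator $T$ in $\mathbb G((1+\epsilon)n,\sigma^2)$ with*

$$R(T,f,e_-)\le\mathcal R(\hat\psi,f)\quad\text{for all }f\in\mathcal F.$$

*ii) For every estimator $T$ in $\mathbb G((1-\epsilon)n,\sigma^2)$ there is an estimator $\hat\psi$, using only the imputed data $\{(Z_i,A_0(O_i))\}_{i=1}^n$, with*

$$\mathcal R(\hat\psi,f)\le R(T,f,e_+)+D^2\exp(-n\epsilon^2/8)\quad\text{for all }f\in\mathcal F.$$

*One may always take $e_-=0$ and $e_+=\alpha\beta\bar\kappa$. Under (C2) one may take*

$$e_\pm=\alpha\beta\,\max(\kappa\pm\epsilon,0). \tag{13}$$

*In particular,*

$$R_{(1+\epsilon)n}(e_-)\ \le\ \mathcal R_n\ \le\ R_{(1-\epsilon)n}(e_+)+D^2\exp(-n\epsilon^2/8). \tag{14}$$

□

The statement is local, as in classical efficiency theory, because $\sigma^2$ and $\kappa$ vary with the reference pair. The model (4) already confines $m_F$ to a band of width proportional to $\alpha$, and (12) narrows that band by a constant factor. The number $\delta$ does not depend on $n$, $\mathcal F$ or $\Psi$.

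Call $\mathcal F$ *star-shaped* if it contains the segments joining one of its members to all the others. Convex classes are examples. For such classes the slack in (14) can be removed.

**Corollary 2.2.** *Assume (C1). Let $\alpha$, $\beta$, $\mathcal F$ and $\Psi$ depend on $n$, with $\alpha,\beta\to0$ and $\sup_{\mathcal F}\|f-m_0\|_\infty=o(\alpha)$. Suppose that $\mathcal F$ is star-shaped, $\Psi$ is linear, and $D>0$.*

*a) If $\beta=0$, or if (C2) holds and $\kappa\ge\kappa_0>0$, then*

$$\mathcal R_n\big/R_n(\alpha\beta\kappa)\to1.$$

*b) Let $\Psi(f)=f$, let $\mathcal F$ be totally bounded in $L^2(\mu)$, and put $r_n^2=R_n(0)$. Then $\mathcal R_n=O(r_n^2+\alpha^2\beta^2)$. If $\alpha\beta=o(r_n)$, then $\mathcal R_n/r_n^2\to1$.*

*These risks are attained by estimators that use only the imputed data.* □

The order in (b) cannot be improved when (C2) holds, $\kappa\ge\kappa_0$, and $\mathcal F$ contains two functions differing by the constant $\kappa_0\alpha\beta$. Such functions cannot be distinguished in (1), so $R_n(\alpha\beta\kappa)\ge\max(r_n^2,\kappa_0^2\alpha^2\beta^2/4)$.

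The theorem also gives the cost of censoring. Without censoring, $A_0=Y$. Hence if $G$ is known and $\sigma^2=c\operatorname{Var}_0(Y|Z)$, then $cn$ censored observations are locally worth $(1+o(1))n$ uncensored ones. The factor $c$ is the same for every class and target.

## 3 Examples

Quantities in this section refer to $(F_0,G_0)$, and $W$ is a vector of covariates that determines $Z$. We assume that $\mu$ has no atoms and that $\operatorname{Var}_0(Y|Z)$ is bounded away from zero. The latter bounds $\sigma^2$ from below, by Jensen's inequality.

### 3.1 A Missing Response

Let $X=(W,Y)$ and $O=(W,C,CY)$. Put $Q=E_0[Y|W]$, and suppose that $\pi=P_0(C=1|W)\ge\pi_0>0$. Then $I^{-1}k=E_0[k|W]+(k-E_0[k|W])/\pi$, so both conditions hold. We have $A_0=Q+C(Y-Q)/\pi$ and

$$\sigma^2(Z)=E_0\Big[\frac{\operatorname{Var}_0(Y|W)}{\pi}\,\Big|\,Z\Big]+\operatorname{Var}_0(Q|Z).$$

Take $\mathcal U$ and $\mathcal V$ to be the supremum norm unit balls. On $\{C=1\}$, a member of $\mathcal V$ equals an arbitrary function $g(W)$ with $|g|\le\omega\equiv\min(1,(1-\pi)/\pi)$, and

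$$E_0[\phi\gamma A_0|Z]=E_0[g\phi\,(Y-Q)|Z].$$

If $W=Z$, it follows that $\kappa=0$. If instead some coordinate of $W$ has a continuous distribution given $Z$, then

$$\kappa(Z)=E_0\big[\omega\,|Y-Q|\,\big|\,Z\big].$$

To see that this value is approached, let $s_j$ be the Rademacher functions of that coordinate's conditional probability transform. Take $g=s_j\omega$ and $\phi=s_j\operatorname{sgn}(Y-Q)$. By Bessel's inequality, $E_0[\phi|Z]$ and $E_0[\phi Y|Z]$ tend to zero a.s. Subtracting the conditional linear regression of $\phi$ on $(1,Y)$, and rescaling by a function of $Z$, therefore meets the constraints at a vanishing cost.

### 3.2 Conditional Treatment Effects

Let $X=(W,Y_0,Y_1)$ with $Y_j\in[0,1]$, let $O=(W,C,Y_C)$, and let $Y=Y_1-Y_0$. Suppose that $\pi=P_0(C=1|W)$ is bounded away from zero and one. The observed data say nothing about the dependence between the counterfactuals, so we take them to be independent given $W$ under $F_0$.

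For bounded $\chi$, put $\bar\chi_j=E_0[\chi|W,C=j]$. Then (C2) holds with

$$k=E_0[\chi|W]+\sum_{j=0}^1\{\chi(W,j,Y_j)-\bar\chi_j\},\qquad \nu=\bar\chi_C-E_0[\chi|W].$$

With $Q_j=E_0[Y_j|W]$, the function

$$A_0=Q_1-Q_0+\frac{C(Y_1-Q_1)}{\pi}-\frac{(1-C)(Y_0-Q_0)}{1-\pi}$$

is bounded and has $\nu=0$ in this decomposition, which gives (C1).

Suppose also that both $\operatorname{Var}_0(Y_j|W)$ are bounded away from zero. The bounded functions $\phi=\sum_j(Y_j-Q_j)/\operatorname{Var}_0(Y_j|W)$ and $\gamma=C-\pi$ satisfy $E_0[\phi Y|Z]=0$ and $E_0[\phi\gamma A_0|Z]=1$. Hence $\kappa$ is bounded away from zero. Corollary 2.2(a) then gives the exact local structure-agnostic risk for conditional treatment effects.

### 3.3 Right Censoring

Let $X=(W,Y)$ and $O=(W,\min(Y,C),\Delta)$, where $\Delta=1\{Y\le C\}$ and $C$ is independent of $Y$ given $W$. Suppose that the survival function $\bar G(\cdot|W)$ of $C$ is continuous and that $\bar G(1|W)\ge\pi_0>0$. With $M_G$ the censoring martingale, section 3.4 of van der Laan and Robins (2003) gives

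$$lI^{-1}k=\frac{\Delta\,k(X)}{\bar G(Y|W)}+\int\frac{E_0[k|Y>u,W]}{\bar G(u|W)}\,dM_G(u).$$

The right side is bounded by $\pi_0^{-1}(2+\log\pi_0^{-1})\|k\|_\infty$. On $\{\Delta=1\}$, which has positive probability given $X$, the left side equals $I^{-1}k$. Thus $I^{-1}$ is bounded on $L^\infty(F_0)$, and both conditions hold.

### 3.4 General Data Structures with Complete Cases

Suppose that $X$ is fully observed on an observable event whose probability given $X$ is at least $\pi_0>0$. This allows nonmonotone missingness and multivariate censoring. The spectrum of $I$ lies in $[\pi_0,1]$. With $J$ the identity, the bounded function $k=\sum_{i<j}(J-I)^iY$ is therefore within $(1-\pi_0)^j/\pi_0$ of $I^{-1}Y$ in $L^2(F_0)$.

All of these operators commute with multiplication by indicator functions of $Z$, so the same bound holds conditionally on $Z$. Likewise $\sigma^2\le\pi_0^{-2}$. Hence (C1) always holds for such data.

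### 3.5 Current Status Data

Let $O=(W,C,\Delta)$ with $\Delta=1\{Y\le C\}$. Given $W$, let $Y$ and $C$ be independent, with densities $q$ and $g$ on $[0,1]$ that are bounded away from zero. Suppose that $g(\cdot|W)$ is uniformly Lipschitz.

Write $\Lambda$ for the conditional distribution function of $Y$. Then

$$k=E_0[Y|W]-\frac{\{\Lambda(1-\Lambda)/g\}'(Y)}{q(Y)}$$

is bounded, and integration gives $lk=E_0[Y|W]+(\Lambda(C)-\Delta)/g(C)$ and $Ik=Y$. Thus $A_0=lk$, and (C1) holds.

## 4 Efficiency Theory and Lower Bounds

The lower bound has three steps. The first builds a nearly least favorable direction for the mean response, separately at each covariate value.

**Lemma 4.1.** *Under (C1), for every $\epsilon>0$ there is a bounded $h(X)$ such that, with $S=lh$,*

$$E_0[h|Z]=0,\qquad E_0[hY|Z]=1,\qquad E_0[S^2|Z]\le(1+\epsilon/2)/\sigma^2. \tag{15}$$

□

For bounded $y(z)$ with $\|yS\|_\infty<1$, define a law for the observed data by

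$$dP_y=\{1+y(Z)S(O)\}\,dP_0. \tag{16}$$

The second step shows that errors in the two fits can imitate a displacement along this family. Mixing over random signs is a standard device (Robins et al., 2009; Jin and Syrgkanis, 2025). Here the mixture must equal a member of (16) exactly, because even a small discrepancy could reveal $b$ in a large sample. A second random sign makes this possible.

**Lemma 4.2.** *In the setting of Theorem 2.1, with $\delta$ small enough, let $f\in\mathcal F$ and $|b|\le e_-$. Then every estimator satisfies*

$$\mathcal R(\hat\psi,f)\ge E_{P_{f-m_0+b}}|\hat\psi-\Psi(f)|^2.$$

□

The third step passes from (16) to white noise. Its proof uses the variance bound of Barankin (1949), which the Gaussian experiment attains at every signal simultaneously.

**Lemma 4.3.** *Let $S(O)$ be bounded with $E_0[S|Z]=0$. For every bounded estimator $\hat\psi(O_1,\dots,O_n)$ there is an estimator $T$ in $\mathbb G(n,v)$ with the following property. Whenever $y$ is bounded, $\|yS\|_\infty<1$, and*

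$$E_0\Big[\frac{S^2}{1+yS}\,\Big|\,Z\Big]\le\frac1v, \tag{17}$$

*we have $\mathbb E_yT=E_{P_y}\hat\psi$, and $\mathbb E_y|T-\psi|^2\le E_{P_y}|\hat\psi-\psi|^2$ for all $\psi\in\mathbb K$.* □

## 5 Upper Bounds for Arbitrary Estimators with an Imputed Response

The results of this section apply to any imputation mapping, and involve neither censoring nor localization.

### 5.1 White Noise Is Least Favorable

**Theorem 5.1.** *Let $T$ be a bounded $\mathbb K$-valued estimator in $\mathbb G(t,v)$. Let $(Z_i,\xi_i)$ be i.i.d., where $Z$ has density $p$ with respect to $\mu$, and suppose that*

$$p(z)\,E[\xi^2|Z=z]\le v(z). \tag{18}$$

*Put $x(z)=p(z)E[\xi|Z=z]$. Then the statistic (11) satisfies*

$$ET^*=\mathbb E_xT,\qquad E|T^*-\psi|^2\le\mathbb E_x|T-\psi|^2\quad\text{for all }\psi\in\mathbb K. \tag{19}$$

□

There is no error term in (19). The statistic $T^*$ does not depend on the law of $(Z,\xi)$, and no moment beyond the second is used. In particular, the outliers created by inverse weighting affect the bound only through (18).

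If $t=(1-\eta)n$, Chernoff's bound gives $P(N>n)\le\exp(-n\eta^2/2)$. Returning a fixed point of $\Psi(\mathcal F)$ on that event therefore adds at most

$$D^2\exp(-n\eta^2/2) \tag{20}$$

to the risk. Averaging over $N$ removes the randomization and cannot increase the risk.

The algebra behind the theorem is classical. Gaussian and Poisson functionals have chaos expansions with the same inner products (Itô, 1956; Last and Penrose, 2011). Unbiased polynomial estimators in white noise appear in Ibragimov et al. (1986), and Kunisky (2021) compares observation models through orthogonal polynomial expansions of likelihood ratios. We have not seen these ideas used to transfer the whole risk function of an arbitrary estimator.

### 5.2 A Full Data Bound plus an Imputation Remainder

In (19) the Gaussian risk is evaluated at the biased signal. For integrated squared error, the bias can be separated out by exponential weighting.

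**Lemma 5.2.** *Let $1/B\le v\le B$ and $0<\eta<1/2$. Let $T$ be an estimator in $\mathbb G((1-2\eta)t,v)$ taking finitely many values in $L^2(\mu)$. There is a bounded estimator $T'$ in $\mathbb G(t,v)$ such that, for all $x,b\in L^2(\mu)$,*

$$\big(\mathbb E_{x+b}\|T'-x\|^2\big)^{1/2}\le\big(\mathbb E_x\|T-x\|^2\big)^{1/2}+3B\|b\|/\eta. \tag{21}$$

□

Apply Theorem 5.1 to $T'$ with $\xi=A(O)-\tilde m(Z)$, and put $\hat m=\tilde m+(T')^*$. Under (18) we obtain

$$\big(E\|\hat m-m\|^2\big)^{1/2}\le\big(\mathbb E_{m-\tilde m}\|\tilde m+T-m\|^2\big)^{1/2}+\frac{3B}{\eta}\,\big\|p\,(E[A|Z]-m)+(p-1)(m-\tilde m)\big\|. \tag{22}$$

This is a bound of the kind sought by Rubin and van der Laan, with leading constant one and a general estimator $T$. It also allows $\mu$ to be an estimate of the covariate distribution. The error $p-1$ of that estimate enters the remainder only through products with other errors.

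## 6 Discussion

Two features of the double robust mapping determine the local difficulty of censored regression: its conditional variance and the range of its conditional bias. Under (C1) and (C2), no other information in the censored observations improves the risk (7) to first order. The remaining work for a given function class is the Gaussian problem (1).

The results have limits. The model (4) records only the sizes of the nuisance errors. If those errors are also known to be smooth, higher order methods can do better (Kennedy et al., 2024). Theorem 2.1 treats the covariate distribution as known, although (22) allows it to be estimated. Without (C2), as in sections 3.4 and 3.5, we have determined the exact risk only when the remainder is negligible.

The comparison also relies on squared Hilbert norm loss, and does not assert Le Cam equivalence. Finally, (11) can involve U-statistics of high order. We make no claim that it can be computed quickly for a general $T$, or that applying $T$ directly to the imputed responses would perform as well.

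## Appendix

Below, $K$ denotes constants that may depend on $\epsilon$, $L$ and the bounds in (C1) and (C2). They do not depend on $\delta,\alpha,\beta,n,\mathcal F$ or $\Psi$. Projecting an estimator onto the closed convex hull of $\Psi(\mathcal F)$ makes it bounded and does not increase its loss, so we do this whenever needed.

**proof of Theorem 2.1:** Take $h$ and $S$ from Lemma 4.1.

For (i), let $y=f-m_0+b$ with $f\in\mathcal F$ and $|b|\le e_-$. Then $\|yS\|_\infty\le K\delta$. For small $\delta$, (15) shows that (17) holds with $v=\sigma^2/(1+\epsilon)$. With this choice, $\mathbb G(n,v)=\mathbb G((1+\epsilon)n,\sigma^2)$. The estimator $T$ of Lemma 4.3 does not depend on $y$, and by Lemma 4.2 it satisfies

$$\mathbb E_y|T-\Psi(f)|^2\le E_{P_y}|\hat\psi-\Psi(f)|^2\le\mathcal R(\hat\psi,f).$$

Taking the supremum over $b$ proves (i).

For (ii), let $(F,G)\in\mathcal M$ have $m_F=f$, and put $\xi=A_0-m_0$. By (5),

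$$E_{F,G}[\xi|Z]=f-m_0+b,\qquad b=\alpha\beta E_0[\phi\gamma A_0|Z],$$

so $|b|\le\alpha\beta\bar\kappa$.

To obtain the sharper envelope, set $\phi_\perp=\phi-\alpha^{-1}(f-m_0)h$. Since $\alpha E_0[\phi Y|Z]=f-m_0$, we have $E_0[\phi_\perp Y|Z]=0$. The subtracted term has conditional mean zero and is bounded by $K\delta$, by (12). Hence $\phi_\perp\in(1+K\delta)\mathcal U$, and for small $\delta$,

$$|b|\le\alpha\beta\{(1+K\delta)\kappa+K\delta\}\le\alpha\beta(\kappa+\epsilon).$$

Now put $t=(1-\epsilon/2)n$ and $v=\sigma^2(1-\epsilon/2)/(1-\epsilon)$, so that $\mathbb G(t,v)=\mathbb G((1-\epsilon)n,\sigma^2)$. For small $\delta$,

$$E_{F,G}[\xi^2|Z]\le(1+L\delta)^2\sigma^2\le v.$$

Theorem 5.1 with $p=1$, together with (20), proves (ii). □

**proof of Corollary 2.2:** For each fixed $\epsilon$, Theorem 2.1 applies for all large $n$. The risk $R_t(e)$ decreases in $t$ and increases in $e$.

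Let $f_0$ be a star center of $\mathcal F$, and let $0<\theta\le1$. Restricting to the subclass $f_0+\theta(\mathcal F-f_0)$ and rescaling the observation gives

$$\theta^2R_{\theta^2t}(e/\theta)\le R_t(e). \tag{23}$$

Next choose $f_1\in\mathcal F$ with $|\Psi(f_1)-\Psi(f_0)|\ge D/3$. The functions $f_0$ and $f_0+n^{-1/2}(f_1-f_0)$ give laws with bounded Kullback–Leibler divergence in $\mathbb G(n,\sigma^2)$. The two point bound gives $R_n(0)\ge cD^2/n$ for a constant $c>0$. The exponential term in (14) is therefore $o(R_n(0))$.

For (a), take $\epsilon<\kappa_0$ and $\theta=\min(1-\epsilon,1-\epsilon/\kappa_0)$. When $\beta=0$, take $\theta=1-\epsilon$. Then (23) gives

$$\theta^2R_n(\alpha\beta\kappa)\le R_{(1+\epsilon)n}(e_-),\qquad R_{(1-\epsilon)n}(e_+)\le\theta^{-2}R_n(\alpha\beta\kappa).$$

Insert these in (14), and let $n\to\infty$ and then $\epsilon\to0$.

For (b), the closed convex hull of $\mathcal F$ is compact. By projecting and rounding, estimators with finitely many values come arbitrarily close to the minimax risk. Lemma 5.2 and (23) thus give

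$$R_{(1-\epsilon)n}(\alpha\beta\bar\kappa)^{1/2}\le\frac{r_n}{\sqrt{(1-2\eta)(1-\epsilon)}}+\frac{3B\bar\kappa\alpha\beta}{\eta},\qquad R_{(1+\epsilon)n}(0)\ge\frac{r_n^2}{1+\epsilon}.$$

Both claims follow from (14), the second by letting $n\to\infty$ and then $\epsilon,\eta\to0$. □

**proof of Lemma 4.1:** Take $k$ from (C1) with $\zeta<B^{-1/2}$, and put $k_1=k-E_0[k|Z]$. Centering does not increase a conditional second moment, so $E_0[(A_0-m_0-lk_1)^2|Z]\le\zeta^2$. By (3) and the Cauchy–Schwarz inequality,

$$E_0[k_1Y|Z]=E_0[(A_0-m_0)\,lk_1|Z]\ge\sigma(\sigma-\zeta).$$

The function $h=k_1/E_0[k_1Y|Z]$ is therefore bounded and satisfies the two equalities in (15). Also

$$E_0[S^2|Z]\le\frac{(\sigma+\zeta)^2}{\sigma^2(\sigma-\zeta)^2},$$

which gives the inequality when $\zeta$ is small. □

**proof of Lemma 4.2:** Put $x=f-m_0$, so that $|x|\le\delta\alpha$.

Suppose first that $b=0$. For small $\delta$, the pair $dF=(1+xh)dF_0$, $G=G_0$ lies in $\mathcal M$. It has regression function $f$ and observed law $P_x$, which proves the claim. We may therefore assume (C2), (13) and $\beta>0$.

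*Choice of directions.* The essential supremum (6) is the pointwise supremum of a countable subfamily. At each $z$, select the first member of that subfamily within $\delta$ of $\kappa(z)$. The closure property of $\mathcal U$ and $\mathcal V$ then gives $\phi\in\mathcal U$ and $\gamma\in\mathcal V$ with

$$E_0[\phi Y|Z]=0,\qquad E_0[\phi\gamma A_0|Z]\ge\kappa-\delta.$$

We claim that there are $k$ and $\nu$ with

$$\gamma\,l\phi=lk+(1+xS)\nu,\qquad l^T\nu=0,\qquad\|k\|_\infty+\|\nu\|_\infty\le K. \tag{24}$$

Start from $\chi_0=\gamma\,l\phi$. Decompose $\chi_j=lk_j+\nu_j$ by (C2), and put $\chi_{j+1}=-xS\nu_j$. Then $\chi_j=lk_j+(1+xS)\nu_j+\chi_{j+1}$. Since $\|\nu_j\|_\infty\le(1+H)\|\chi_j\|_\infty$, we have $\|\chi_{j+1}\|_\infty\le\|\chi_j\|_\infty/2$ for small $\delta$. Summing over $j$ proves (24).

Because $1+xS=l(1+xh)$, equations (3) and (24) give $E_0[k|Z]=0$. For small $\delta$ they also give

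$$q\equiv E_0[kY|Z]=E_0[\phi\gamma A_0|Z]-xE_0[A_0S\nu|Z]\ge\kappa-\epsilon/2.$$

Define $\lambda=b/(\alpha\beta q)$ where $b\ne0$, and $\lambda=0$ elsewhere. Where $b\ne0$ we have $\kappa>\epsilon$, and

$$|\lambda|\le\frac{\kappa-\epsilon}{\kappa-\epsilon/2}\le\rho^2,\qquad\rho\equiv\Big(1-\frac{\epsilon}{2\bar\kappa}\Big)^{1/2}<1.$$

Put $u=bh-\alpha\beta\lambda k$. Then $E_0[u|Z]=E_0[uY|Z]=0$ and $|u|\le K\alpha\beta$.

*Four pairs.* For $s,s'\in\{-1,1\}$, define

$$\frac{dF_{s,s'}}{dF_0}=1+xh+s\alpha\rho\phi+(1+s')u,\qquad\frac{dG_{s,s'}}{dG_0}=1+s\beta\frac{\lambda}{\rho}\gamma-(1-s')\alpha\beta\lambda\nu. \tag{25}$$

After division by $\alpha$, the first perturbation is $s\rho\phi$ plus a function with conditional mean zero given $Z$ that is bounded by $K\delta$. After division by $\beta$, the second is $s(\lambda/\rho)\gamma$ plus a function in the null space of $l^T$ that is bounded by $K\delta$. Since $|\lambda/\rho|\le\rho$, each pair belongs to $\mathcal M$ once $\rho+KL\delta\le1$. Each pair has regression function $m_0+x=f$. These statements remain true when $s$ and $s'$ are measurable functions of $Z$.

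The observed data density with respect to $P_0$ is

$$p_{s,s'}=\big\{1+xS+s\alpha\rho\,l\phi+(1+s')\,lu\big\}\big\{1+s\beta(\lambda/\rho)\gamma-(1-s')\alpha\beta\lambda\nu\big\}.$$

Average over the four sign pairs. Terms that are odd in $s$ vanish, and $(1+s')(1-s')=0$. By (24),

$$\frac14\sum_{s,s'}p_{s,s'}=1+xS+lu+\alpha\beta\lambda\{\gamma\,l\phi-(1+xS)\nu\}=1+(x+b)S. \tag{26}$$

*Mixing.* Since $\mu$ has no atoms, there are nested partitions of the covariate space into $2^j$ cells of equal probability. Assign independent uniform signs $(s,s')$ to the cells of the $j$th partition. Every assignment gives a pair in $\mathcal M$ with regression function $f$.

Let $\Omega_j$ be the event that $Z_1,\dots,Z_n$ fall in distinct cells. On this event the $n$ likelihood factors involve independent signs. Averaging the risk over assignments and using (26) therefore gives

$$\mathcal R(\hat\psi,f)\ge E_{P_{x+b}}\big[|\hat\psi-\Psi(f)|^2\,1_{\Omega_j}\big].$$

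The events $\Omega_j$ increase, and their complements have probability at most $n^22^{-j}$. Monotone convergence finishes the proof. □

We now record two facts used in the next two proofs. For bounded $g$, define

$$\mathcal E_g=\exp\Big\{V(g)-\frac1{2t}\int g^2v\,d\mu\Big\}.$$

*Fact 1.* Finite sums $\sum_ia_i\mathcal E_{g_i}$ with $a_i\in\mathbb K$ are dense in $L^2(\mathbb P_x+\mathbb P_y;\mathbb K)$, for any signals $x,y$.

It suffices to treat $\mathbb K=\mathbb R$. If $U$ is orthogonal to every $\mathcal E_g$, then each finite-dimensional marginal of the signed measure $U\,d(\mathbb P_x+\mathbb P_y)$ has zero Laplace transform. Hence $U=0$.

*Fact 2.* Suppose that $0\preceq\Gamma'\preceq\Gamma$ as symmetric matrices. Then for all $a_i\in\mathbb K$ and integers $j\ge0$,

$$0\le\sum_{i,k}\langle a_i,a_k\rangle(\Gamma'_{ik})^j\le\sum_{i,k}\langle a_i,a_k\rangle(\Gamma_{ik})^j. \tag{27}$$

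Indeed, entrywise products of positive semidefinite matrices are positive semidefinite, by the Schur product theorem. Apply this to the entrywise binomial expansion of $\Gamma'+(\Gamma-\Gamma')$.

**proof of Lemma 4.3:** For every bounded $y$, define

$$u(y)=E_0\Big[\hat\psi\prod_{r=1}^n\{1+y(Z_r)S(O_r)\}\Big].$$

Expanding the product and conditioning on the relevant covariates shows that $u$ has the form (10), with bounded kernels of order at most $n$. After symmetrizing these kernels, let $T$ be the corresponding statistic in $\mathbb G(n,v)$. Then $\mathbb E_yT=u(y)$ for every bounded $y$. Both $T$ and $d\mathbb P_y/d\mathbb P_0$ have moments of all orders under $\mathbb P_0$, so $T\in L^2(\mathbb P_y;\mathbb K)$.

Fix $y$ as in the lemma. The means agree, so it remains to prove $\mathbb E_y|T|^2\le E_{P_y}|\hat\psi|^2$. Put $S_y=S/(1+yS)$. For bounded $g_i$ and $a_i\in\mathbb K$, consider the finite sums

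$$U=\sum_ia_i\frac{d\mathbb P_{y+g_i}}{d\mathbb P_y},\qquad U'=\sum_ia_i\prod_{r=1}^n\{1+g_i(Z_r)S_y(O_r)\}.$$

Since $(1+yS)(1+g_iS_y)=1+(y+g_i)S$,

$$\mathbb E_y\langle T,U\rangle=\sum_i\langle u(y+g_i),a_i\rangle=E_{P_y}\langle\hat\psi,U'\rangle. \tag{28}$$

Let $\Gamma'_{ik}=E_{P_y}[g_ig_kS_y^2]$ and $\Gamma_{ik}=\int g_ig_kv^{-1}d\mu$. Condition (17) gives $0\preceq\Gamma'\preceq\Gamma$. Using $E_{P_y}[S_y|Z]=0$, Fact 2, and $\binom nj\le n^j/j!$, we obtain

$$E_{P_y}|U'|^2=\sum_{i,k}\langle a_i,a_k\rangle(1+\Gamma'_{ik})^n\le\sum_{i,k}\langle a_i,a_k\rangle\exp(n\Gamma_{ik})=\mathbb E_y|U|^2.$$

By (28) and the Cauchy–Schwarz inequality,

$$(\mathbb E_y\langle T,U\rangle)^2\le E_{P_y}|\hat\psi|^2\ \mathbb E_y|U|^2.$$

Each ratio $d\mathbb P_{y+g}/d\mathbb P_y$ is a constant multiple of $\mathcal E_{ng/v}$. By Fact 1, we may let $U$ tend to $T$ in $L^2(\mathbb P_y;\mathbb K)$, which gives the result. □

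**proof of Theorem 5.1:** Condition (18) gives $E\xi^2<\infty$ and $x^2\le pv$, so $x\in L^2(\mu)$. Formula (11) defines $T^*$ for every $T\in L^2(\mathbb P_0;\mathbb K)$, and is linear in $T$.

We first treat exponentials. Since $\mathbb E_y\mathcal E_g=\exp(\int gy\,d\mu)$ for all $y$, the kernels of $\mathcal E_g$ are $g(z_1)\cdots g(z_j)/j!$. Hence

$$\mathcal E_g^*=\prod_{r=1}^N\{1+g(Z_r)\xi_r/t\}.$$

For i.i.d. integrable $w_r$ independent of $N$, we have $E\prod_{r\le N}(1+w_r)=\exp(tEw_1)$. For bounded functions $g_i$, put

$$\theta_i=\exp\Big(\int g_ix\,d\mu\Big),\qquad\Gamma'_{ik}=t^{-1}E[g_i(Z)g_k(Z)\xi^2],\qquad\Gamma_{ik}=t^{-1}\int g_ig_kv\,d\mu.$$

Then

$$E\mathcal E_{g_i}^*=\theta_i=\mathbb E_x\mathcal E_{g_i},\qquad E[\mathcal E^*_{g_i}\mathcal E^*_{g_k}]=\theta_i\theta_k\exp(\Gamma'_{ik}),\qquad\mathbb E_x[\mathcal E_{g_i}\mathcal E_{g_k}]=\theta_i\theta_k\exp(\Gamma_{ik}).$$

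By (18), $0\preceq\Gamma'\preceq\Gamma$. Apply Fact 2 to the vectors $\theta_ia_i$, and sum the exponential series. For every finite sum $U=\sum_ia_i\mathcal E_{g_i}$, this gives

$$EU^*=\mathbb E_xU,\qquad E|U^*|^2\le\mathbb E_x|U|^2. \tag{29}$$

Now let $T$ be bounded. By Fact 1, choose such sums $U_r$ converging to $T$ in $L^2(\mathbb P_0+\mathbb P_x;\mathbb K)$. Convergence under $\mathbb P_0$ implies that each kernel of $U_r$ converges in $L^2(\mu^j;\mathbb K)$ to the corresponding kernel of $T$. Given $N$, formula (11) has finitely many terms, and the law of $(Z_{i_1},\dots,Z_{i_j})$ is absolutely continuous with respect to $\mu^j$. Therefore $U_r^*\to T^*$ in probability.

Convergence under $\mathbb P_x$, with (29) applied to differences, shows that $U_r^*$ is Cauchy in mean square. It thus converges to $T^*$ in mean square, and (29) holds for $T$. Expanding $|T^*-\psi|^2$ gives (19). □

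**proof of Lemma 5.2:** We use the exponential weights inequality (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008, Theorem 1). Let $y\sim N(\theta,s^2\mathrm{Id})$ in a Euclidean space, let $a_1,\dots,a_M$ be fixed vectors, and let $w$ be a probability vector. Let $\hat\theta$ be the average of the $a_i$ with weights proportional to $w_i\exp(-\|y-a_i\|^2/(4s^2))$. Then for every probability vector $w'$,

$$E\|\hat\theta-\theta\|^2\le\sum_iw_i'\|a_i-\theta\|^2+4s^2\,\mathrm{KL}(w',w). \tag{30}$$

Let $V$ have signal $x+b$. Let $V'$ be an independent observation from $\mathbb G(t,v)$ with signal zero, and put

$$V_1=V+\sqrt{\eta/(1-\eta)}\,V',\qquad V_2=V-\sqrt{(1-\eta)/\eta}\,V'.$$

These are independent observations from $\mathbb G((1-\eta)t,v)$ and $\mathbb G(\eta t,v)$, both with signal $x+b$. Add independent noise to $V_2$ so that its variance function becomes the constant $B$. Its coordinates in an orthonormal basis for the span of the values of $T$ are then independent, with variance $s^2=B/(\eta t)$.

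Let $V''$ be further independent noise such that $V_1+V''$ is an observation from $\mathbb G((1-2\eta)t,v)$. The variance of $V''(g)$ is at least $(\eta/t)\int g^2v\,d\mu$. Given $V_1$, let $w$ be the law of $T(V_1+V'')$. Let $w'$ be the law of $T(V_1-b+V'')$, where subtracting $b$ means subtracting it from the signal. Only $w$ is used by the estimator. The Gaussian shift formula and data processing give

$$\mathrm{KL}(w',w)\le\frac{tB\|b\|^2}{2\eta}.$$

Apply (30) to the coordinates of $V_2$, conditionally on $V_1$. The component of $x+b$ orthogonal to the span adds the same amount to both sides. Since $V_1-b+V''$ has signal $x$, taking expectations gives

$$E\|\hat\theta-x-b\|^2\le\mathbb E_x\|T-x-b\|^2+2B^2\|b\|^2/\eta^2.$$

Taking square roots and using the triangle inequality twice gives (21) for $\hat\theta$, because $2+\sqrt2B/\eta\le3B/\eta$. Finally put $T'=E[\hat\theta|V]$. This estimator is bounded, and by Jensen's inequality its risk is no larger. □

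## References

Balakrishnan, S., Kennedy, E.H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barankin, E.W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics*. 20:477-501.

Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*. 24:2384-2398.

Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*. 26:279-287.

Dalalyan, A. and Tsybakov, A.B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*. 72:39-61.

Donoho, D.L. and Johnstone, I.M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statistica Sinica*. 9:1-32.

Efromovich, S. (2011). Nonparametric regression with responses missing at random. *Journal of Statistical Planning and Inference*. 141:3744-3752.

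Foster, D.J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*. 51:879-908.

Gill, R.D., van der Laan, M.J., and Robins, J.M. (1997). Coarsening at random: characterizations, conjectures and counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*. Springer, 255-294.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*. 11:1-36.

Ibragimov, I.A., Nemirovskii, A.S., and Khasminskii, R.Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications*. 31:391-406.

Itô, K. (1956). Spectral type of the shift transformation of differential processes with stationary increments. *Transactions of the American Mathematical Society*. 81:253-263.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

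Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kennedy, E.H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*. 17:3008-3049.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*. 52:793-816.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *Proceedings of the 34th Conference on Learning Theory*.

Last, G. and Penrose, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*. 150:663-690.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*. 52:3396-3410.

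Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*. 36:1957-1982.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*. 3:1305-1321.

Rubin, D. and van der Laan, M.J. (2005). A general imputation methodology for nonparametric regression with censored data. U.C. Berkeley Division of Biostatistics Working Paper Series. Working Paper 194.

Sandqvist, O.L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

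van der Laan, M.J. and Robins, J.M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer-Verlag, New York.
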